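# The size of weighted bootstrap $L_p$ tests for two densities under hidden dependence between the samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted bootstrap test for the equality of two densities, based on the $L_p$ distance ($1\le p<\infty$) between kernel estimators, is designed for independent samples. We study its size when each sample is iid but the two depend on each other in an unknown way. We assume a bounded, almost everywhere continuous density on $\mathbb R^d$, a nonnegative compactly supported kernel, an integrable weight function, bootstrap weights with all moments, comparable sample sizes, and $nh^{2d+\epsilon}\to\infty$. Suppose that the dependence is confined to independent clusters with at most $L$ observations from each sample. If $L=o(h^{-d/2})$, the limiting size at nominal level $\alpha<1/2$ is at most $1-\Phi(z_\alpha/\sqrt2)$, and this is sharp for asymptotically equal sample sizes. In particular, a nominal 1% test keeps asymptotic level 5%. If $Lh^{d/2}\to\infty$, the worst-case size tends to one. For pairs drawn from a fixed, possibly singular, law and a weight function that is positive where the density is, we give a necessary and sufficient condition for bootstrap consistency.

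**Keywords:** Kernel, density, weighted bootstrap, dependent samples, worst-case size, correlation integral.

**Mathematics Subject Classification:** 62G07; 62G09; 62G10

## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be two samples in $\mathbb R^d$, each independently and identically distributed (iid), with densities $f_1$ and $f_2$. Let $f_{1,n}$ and $f_{2,m}$ be their kernel estimators with a common bandwidth $h$. A natural statistic for $H_0:f_1=f_2$ is
$$I_{m,n}(p)=\int|f_{1,n}(t)-f_{2,m}(t)|^p\,w(t)\,dt,\qquad 1\le p<\infty .$$

Central limit theorems for the one-sample version are due to Bickel and Rosenblatt (1973), Csörgő and Horváth (1988) and Giné, Mason and Zaitsev (2003), among others. For two samples and $p=2$, see Anderson, Hall and Titterington (1994) and Li (1996). Mojirsheibani and Pouliot (2017) treated every $p$ when $d=1$. They proposed a weighted bootstrap and proved an unconditional central limit theorem for it when $nh^3\to\infty$. Their limit theorem for $I_{m,n}(p)$ rests on two independent sequences of Brownian bridges, so independence between the samples is implicit.

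Samples are often linked in ways that the analyst cannot see, as in two waves of an anonymous survey. When the pairing is known, it can be built into the resampling (Martínez-Camblor (2010)). When it is not, one may hope for *whitening by windowing* (Hart (1996), Neumann (1998)), by which kernel statistics of weakly dependent data behave as under independence. Fan and Ullah (1999) and Neumann and Paparoditis (2000) established this for $L_2$ statistics. Results of this kind typically assume regular joint densities. Hidden pairing has recently been studied for the kernel mean distance (arXiv:2612.23593), where a test valid in finite samples is obtained from the bounded differences inequality.

The present paper asks how much dependence between the samples the unmodified weighted bootstrap test can tolerate, with no regularity at all imposed on the joint law. Under the conditions of Section 2.1, the answer has three parts.

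1. Dependence within clusters of size $o(h^{-d/2})$ can at most double the limiting variance, and it cannot raise the mean on the scale that matters. This gives a universal bound on the size, which is sharp when $m/n\to1$.
2. With clusters of larger order than $h^{-d/2}$, the size can tend to one.
3. For a fixed law of the pairs, the variance is correct exactly when a correlation integral is $o(h^d)$, provided that near-ties do not already force the size to zero. Thus $Y=1-X$ can be a worst case, while other deterministic relations are harmless.

We know of no earlier result of these kinds for $I_{m,n}(p)$, even when $p=2$.

## 2 Main results

### 2.1 *Background*

Throughout, $H_0$ holds with common density $f$. We write $v=h^d$ and $d\mu=w\,dt$, and $|\cdot|$ is the maximum norm. The bandwidth is nonrandom. The following conditions are assumed in all results.

**Condition $(\mathcal K)$**
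The kernel $K\ge0$ is bounded, vanishes outside $[-\frac12,\frac12]^d$, and has integral one.

**Condition $(\mathcal F)$**
The functions $f$ and $w\ge0$ are bounded and continuous almost everywhere, $0<\int w<\infty$, and $f>0$ almost everywhere on $\{w>0\}$.

**Condition $(\mathcal M)$**
The weights $\delta_1,\dots,\delta_n,\delta_1',\dots,\delta_m'$ are iid from a fixed law with variance one and all moments finite. They are independent of the data.

**Condition $(\mathcal H)$**
As $n\to\infty$, the ratio $m/n$ has a limit in $(0,\infty)$, $h\to0$, and $nh^{2d+\epsilon}\to\infty$ for some $\epsilon>0$.

Put $K_t(x)=K((t-x)/h)$, $a=\{m/(n(n+m)v)\}^{1/2}$ and $b=na/m$. Define
$$Z(t)=a\sum_iK_t(X_i)-b\sum_jK_t(Y_j),$$
$$Z^*(t)=a\sum_i(\delta_i-\bar\delta)K_t(X_i)-b\sum_j(\delta_j'-\bar\delta')K_t(Y_j).$$
Then $T=\int|Z|^pd\mu$ equals $\{nmv/(n+m)\}^{p/2}I_{m,n}(p)$, and $T^*=\int|Z^*|^pd\mu$ is its weighted bootstrap version. Fix $0<\alpha<1/2$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The test rejects when $T$ exceeds the $(1-\alpha)$-quantile of $T^*$ under $P^*$, the conditional law given the data. Its rejection probability is denoted by $\alpha_n$.

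Let $N$ be standard normal and $m_p=E|N|^p$. Let $\Gamma(x)$ be the covariance of $|N_1|^p$ and $|N_2|^p$ for a standard normal pair with correlation $x$. Also define
$$H(x)=\int K(y)K(y+x)\,dy,\qquad r=H/H(0),\qquad s^2(t)=v^{-1}\operatorname{Var}K_t(X_1),$$
$$\omega=(H(0)f)^{p/2}w,\qquad \sigma^2=\int\omega^2(t)\,dt\int\Gamma(r(x))\,dx,\qquad \eta_n=m_p\int s^p\,d\mu .$$
The first result says that the bootstrap does not see how the samples are coupled.

**Theorem 1** *For arbitrary joint laws of the two iid samples, possibly depending on $n$,*
$$\sup_x\left|P^*\left\{\frac{T^*-\eta_n}{\sigma\sqrt v}\le x\right\}-\Phi(x)\right|\xrightarrow{p}0 .$$

### 2.2 *Dependence within clusters*

**Condition $(\mathcal D_L)$**
Each sample is iid with density $f$. The indices of the two samples are partitioned into possibly empty sets $\mathcal I_c$ and $\mathcal J_c$, each with at most $L$ elements. The clusters $\big((X_i)_{i\in\mathcal I_c},(Y_j)_{j\in\mathcal J_c}\big)$ are independent.

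The number $L$, the partition and the laws of the clusters may depend on $n$. Let $\tau^2(t)=\operatorname{Var}Z(t)$, which equals $s^2(t)$ for independent samples. Let $G$ be a centred Gaussian process with the covariance of $Z$. Define
$$B_n=\frac{m_p}{\sigma\sqrt v}\int(s^p-\tau^p)\,d\mu,\qquad A_n=\frac1{\sigma^2v}\operatorname{Var}\int|G|^p\,d\mu,$$
$$\rho_n=\frac2{n+m}\sup_{\operatorname{Var}\phi(X_1)=1}\Big|\operatorname{Cov}\Big(\sum_i\phi(X_i),\sum_j\phi(Y_j)\Big)\Big|,\qquad \bar A(\rho)=1+\frac{\int\Gamma(\rho r(x))\,dx}{\int\Gamma(r(x))\,dx}.$$
By the Cauchy–Schwarz inequality, $\rho_n\le2\sqrt{nm}/(n+m)\le1$. On $[0,1]$ we have $\bar A(\rho)\le1+\rho^2$, with equality if $p=2$ or $\rho=1$.

**Theorem 2** *Suppose that $(\mathcal D_L)$ holds with $L\sqrt v\to0$, and put $W_n=(T-\eta_n)/(\sigma\sqrt v)$. Then $\liminf B_n\ge0$, and the following hold along any subsequence.*

*(i) If $B_n\to\infty$, then $W_n\xrightarrow{p}-\infty$.*

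*(ii) If $B_n$ is bounded, then $A_n\le\bar A(\rho_n)+o(1)$. If also $B_n\to B$ and $A_n\to A$, then $W_n\xrightarrow{d}N(-B,A)$.*

We say that the data *contain $k$ pairs from $\pi$* if $(X_i,Y_i)$, $i\le k$, are iid from a law $\pi$ whose two marginals have density $f$, and the other observations are independent of these and of each other. Then $(\mathcal D_1)$ holds and $\rho_n\le2k/(n+m)$.

**Theorem 3** *(i) If $L\sqrt v\to0$, then*
$$\limsup_{n\to\infty}\ \sup_{(\mathcal D_L)}\alpha_n\le1-\Phi(z_\alpha/\sqrt2).$$
*If $m/n\to1$, the supremum converges to this bound.*

*(ii) If the data contain $k$ pairs and $2k/(n+m)\to\rho$, then*
$$\sup_\pi\alpha_n\to1-\Phi\Big(z_\alpha\big/\sqrt{\bar A(\rho)}\Big).$$

*(iii) If $L\sqrt v\to\infty$, then $\sup_{(\mathcal D_L)}\alpha_n\to1$.*

The threshold is that of the birthday problem. To raise the mean of $T$, the two samples must avoid each other. A cluster has about $L^2v$ chance encounters to avoid, and avoiding them all raises the mean by about $Lv$. The standard deviation is of order $\sqrt v$.

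### 2.3 *Pairs from a fixed law*

Let $(X,Y)$ and $(X',Y')$ be independent with law $\pi$. Consider the conditions
$$\int s^{p-2}(t)\,E\{K_t(X)K_t(Y)\}\,d\mu(t)=o(v^{3/2}),\tag{1}$$
$$P\{|X-X'|\le h,\ |Y-Y'|\le h\}=o(v).\tag{2}$$
Terms containing a negative power of $s(t)$ are read as zero when $s(t)=0$; in that case $K_t(X)=0$ almost surely. Condition (1) limits near-ties within a pair. The left side of (2) is the correlation integral of Grassberger and Procaccia (1983), and here it is always $O(v)$.

**Theorem 4** *Suppose that the data contain $k$ pairs from a fixed $\pi$, that $2k/(n+m)\to\rho>0$, and that $w>0$ almost everywhere on $\{f>0\}$. Then*
$$\sup_x|P^*(T^*\le x)-P(T\le x)|\xrightarrow{p}0$$
*if and only if both (1) and (2) hold. If (2) holds, then $\limsup\alpha_n\le\alpha$. If (1) holds and (2) fails, then $\limsup\alpha_n>\alpha$.*

**Corollary 1** *Assume the conditions of Theorem 4.*

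*(i) If $\pi$ gives no mass to Borel sets of finite $d$-dimensional Hausdorff measure, then (2) holds. In particular, $\limsup\alpha_n\le\alpha$ for every absolutely continuous $\pi$.*

*(ii) If $\pi$ gives positive mass to a Lipschitz image of $[0,1]^d$, then (2) fails.*

*(iii) Condition (1) holds if $\pi$ has a bounded density. It also holds if $P\{|X-Y|\le h\}=o(\sqrt v)$ and $s^{p-2}w$ is uniformly bounded, as it is when $p\ge2$.*

## 3 Numerical examples

The table gives the limit in Theorem 3(ii) for $p=2$ and $k=n\wedge m$, at the two sample-size ratios used by Mojirsheibani and Pouliot (2017). The entries are limiting values, not simulation results. The first row holds for every $p$.

| $n:m$ | $\rho$ | $\alpha=0.10$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|---|
| $1:1$ | $1$ | 0.182 | 0.122 | 0.050 |
| $50:15$ | $6/13$ | 0.122 | 0.068 | 0.017 |

Since $z_{0.01}/\sqrt2>z_{0.05}$, the nominal 1% test has asymptotic level 5% uniformly over $(\mathcal D_L)$ whenever $L\sqrt v\to0$.

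Next take $d=1$, $f=w=1_{[0,1]}$, $n=m=k$ and $K$ symmetric. Then $s^{p-2}w$ is bounded.

*Reflection.* If $Y=1-X$, then (1) holds and $Z(1-t)=-Z(t)$. Hence $A_n\to2$, and the worst-case size is attained.

*Digit extraction.* Let $X=0.x_1x_2x_3\ldots$ in binary and $Y=0.x_3x_6x_9\ldots$. Given the first $j$ digits of $X$, where $2^{-j}\asymp h$, the variable $Y$ is uniform on an interval of length $\asymp h^{1/3}$. So $P\{|X-Y|\le h\}=O(h^{2/3})$, and the left side of (2) is $O(h^{5/3})$. The bootstrap is consistent although one sample is a function of the other.

**Remark A**

Let $w=f$, and let $f_{m+n}$ be the kernel estimator from the pooled sample. Suppose that $\int|Ef_{m+n}-f|=o(\sqrt v)$, which holds if $d=1$ and $f$ has bounded variation. Then the theorems remain true when $f_{m+n}$ replaces $w$ in $T$, in $T^*$, or in both. The proof is in the Appendix.

**Remark B**

We do not treat signed kernels, non-integrable $w$, or the critical case $L\asymp h^{-d/2}$. When $L>1$ and $m/n\not\to1$, Theorem 2 bounds the worst-case size, but we have not found its exact value.

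### PROOF OF THEOREM 1

In all proofs $n$ is large, and $C$ is a constant that does not depend on $n$, $t$ or the coupling. Put $\lambda=nv$, $\bar f(t)=v^{-1}EK_t(X_1)$ and $s_0=(H(0)f)^{1/2}$. Note that
$$a\asymp b\asymp\lambda^{-1/2},\qquad na^2+mb^2=1/v,\qquad ab=1/((n+m)v),\qquad \lambda v\to\infty .$$
Since $P\{K_t(X_1)\ne0\}\le Cv$, the Cauchy–Schwarz inequality gives
$$v^{-1}EK_t^2(X_1)=s^2(t)(1+O(v)),\qquad \bar f\le Cs,\qquad s\le C.\tag{3}$$
At every continuity point $t$ of $f$,
$$v^{-1}E\{K_t(X_1)K_{t+hx}(X_1)\}\to H(x)f(t),\qquad s(t+hx)\to s_0(t).\tag{4}$$

By Mehler's formula, $\Gamma(x)=\sum_{j\ge1}\gamma_jx^{2j}$ with $\gamma_j\ge0$ and $\gamma_1=p^2m_p^2/2$. Also $\sum j\gamma_j<\infty$, because the derivative of $|x|^p$ is square integrable under the normal law. Set $\Gamma(x)=\Gamma(1)$ for $|x|>1$. Then
$$\Gamma(x)\asymp x^2\ \text{ on }[-1,1],\qquad|\Gamma(x)-\Gamma(y)|\le C|x^2-y^2|.\tag{5}$$

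For $0<\varepsilon<1/2$, write $|x|^p=g_\varepsilon(x)+\psi_\varepsilon(x)$ as follows. Let $g_\varepsilon(0)=0$, and let $g_\varepsilon'$ be the derivative of $|x|^p$ times a smooth cutoff. The cutoff takes values in $[0,1]$, equals one for $\varepsilon\le|x|\le1/\varepsilon$, and has compact support in $\mathbb R\setminus\{0\}$. With
$$\Lambda_\varepsilon(z)=1\{|z|\le2\varepsilon\}+(1+|z|)^{p-1}1\{|z|\ge1/(2\varepsilon)\},$$
we have $|\psi_\varepsilon'(z+x)|\le p\Lambda_\varepsilon(z)$ for $|x|\le\varepsilon$.

The next lemma, proved in the Appendix, serves for both $Z$ and $Z^*$. Norms $\|\cdot\|_q$ are moments.

**Lemma 1** *Let $Z=\sum_c\xi_c$ be a finite sum of independent centred random functions, depending on $n$. Let $\tau^2$ be its variance function and $G$ a centred Gaussian process with the same covariance. Consider the conditions:*

*(A1) $\sup_t\sum_cE|\xi_c(t)|^q\le C_q\lambda^{1-q/2}$ for all $q\ge2$.*

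*(A2) $\operatorname{Var}\int\phi Z\,dt\le Cv\int\phi^2dt$ for all $\phi$.*

*(A3) The numbers $\theta_c=\sup_{|\phi|\le1}\|v^{-1/2}\int\phi\xi_c\,d\mu\|_3$ satisfy $\sum\theta_c^2\le C$ and $\max\theta_c\to0$.*

*(A4) $\tau\to s_0$ in $\mu$-measure.*

*(A5) For each $\varepsilon$, $\operatorname{Var}\int\psi_\varepsilon(Z)\,d\mu\le Cv\int\|\Lambda_\varepsilon(Z(t))\|_4^2\,d\mu+o(v)$, with $C$ not depending on $\varepsilon$.*

*(a) Under (A1), each moment of $Z(t)$ is bounded uniformly in $n$ and $t$, and $E\int|Z|^pd\mu=m_p\int\tau^pd\mu+o(\sqrt v)$.*

*(b) Under (A1) and (A2), $\operatorname{Var}\int_S|G|^pd\mu\le Cv\mu(S)$ for every Borel set $S$.*

*(c) Under (A1)–(A5), if $v^{-1}\operatorname{Var}\int|G|^pd\mu\to V$, then*
$$v^{-1/2}\Big(\int|Z|^pd\mu-m_p\int\tau^pd\mu\Big)\xrightarrow{d}N(0,V).$$

*Step 1: good data.* Let $\Omega$ be the event that every cube of the grid of side $h$ contains at most $C_0\lambda$ points of each sample. Use $P\{\mathrm{Bin}(n,q)\ge j\}\le(enq/j)^j$ and sum over the cubes. For large $C_0$ this gives $P(\Omega^c)\le Cv^{-1}2^{-C_0\lambda}\to0$.

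The conditional covariance of $Z^*$ is $\hat\Sigma=\hat\Sigma_1-\hat\Sigma_2$, where
$$\hat\Sigma_1(t,u)=a^2\sum_i(K_tK_u)(X_i)+b^2\sum_j(K_tK_u)(Y_j),$$
$$\hat\Sigma_2(t,u)=v^2\{na^2f_{1,n}(t)f_{1,n}(u)+mb^2f_{2,m}(t)f_{2,m}(u)\}.$$
On $\Omega$ we have $\hat\Sigma_1\le C$, and $f_{1,n}^2(t)+f_{2,m}^2(t)\le C\hat\Sigma_1(t,t)$ by the Cauchy–Schwarz inequality. So $\hat\tau^2(t):=\hat\Sigma(t,t)=\hat\Sigma_1(t,t)(1+O(v))$. Moreover, the conditional correlation of $Z^*(t)$ and $Z^*(u)$ is $O(v)$ when $|t-u|>h$.

For any coupling, $\hat\Sigma_1(t,u)$ has mean $v^{-1}E(K_tK_u)(X_1)$ and standard deviation at most $C\lambda^{-1/2}s(t)$. Using (3) and $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$, we obtain
$$\sup_tE\{1_\Omega|\hat\tau(t)-s(t)|\}\le C(\lambda^{-1/2}+v)=o(\sqrt v).$$
By (4) and Markov's inequality, there are subevents of $\Omega$, of probability tending to one, on which uniformly
$$\int|\hat\tau-s|\,d\mu=o(\sqrt v),\tag{6}$$
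$$\iint_{|x|\le1}\Big\{|\hat\tau(t+hx)-s_0(t)|+|\hat\Sigma(t,t+hx)-H(x)f(t)|\Big\}dx\,d\mu(t)\to0.\tag{7}$$
It suffices to prove convergence along any sequence of data sets from these events.

*Step 2: the conditions of Lemma 1.* Put $\tilde\delta_i=\delta_i-E\delta_1$. Then $Z^*$ is the sum of the independent functions
$$\xi_i(t)=a\tilde\delta_i\{K_t(X_i)-vf_{1,n}(t)\}$$
and their analogues for the second sample. At most $C\lambda$ of the values $K_t(X_i)$ are nonzero, which gives (A1). Condition (A2) follows from
$$\operatorname{Var}^*\int\phi Z^*dt\le v\int\phi^2(t)\hat\Sigma_1(t,t)\,dt .$$
Since $\int|\xi_i|\,dt\le2av|\tilde\delta_i|$, we have $\theta_i\le Cn^{-1/2}$, which gives (A3). Condition (A4) follows from (6).

For (A5), let $\Lambda^{(i)}(t)$ be the supremum of $|\psi_\varepsilon'|$ between $Z^*(t)$ and $Z^*(t)-\xi_i(t)$. As $|\xi_i|\le Ca|\tilde\delta_i|$,
$$\Lambda^{(i)}\le p\Lambda_\varepsilon(Z^*)+C\,1\{Ca|\tilde\delta_i|>\varepsilon\}(1+|Z^*|+|\tilde\delta_i|)^{p-1}.$$
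Hence $E^*(\tilde\delta_i\Lambda^{(i)}(t))^2\le C\|\Lambda_\varepsilon(Z^*(t))\|_4^2+o(1)$, uniformly in $i$ and $t$. In the inequality of Efron and Stein (1981), the first sample contributes at most
$$\sum_iE^*\Big(\int|\xi_i|\Lambda^{(i)}d\mu\Big)^2\le Ca^2v\int\sum_i|K_t(X_i)-vf_{1,n}(t)|\,E^*(\tilde\delta_i\Lambda^{(i)}(t))^2\,d\mu .$$
The second sample is handled in the same way. Since $a^2\sum_i|K_t(X_i)-vf_{1,n}(t)|\le C$, (A5) follows.

*Step 3: the variance.* The quantity whose limit is $V$ equals
$$v^{-1}\iint\hat\tau^p(t)\hat\tau^p(u)\,\Gamma\Big(\frac{\hat\Sigma(t,u)}{\hat\tau(t)\hat\tau(u)}\Big)d\mu(t)\,d\mu(u).$$
By (5), the region $|t-u|>h$ contributes $O(v)$. In the remaining region put $u=t+hx$. Then (7) and bounded convergence give the limit $\sigma^2$. Lemma 1(c) and (6) complete the proof. □

### PROOF OF THEOREM 2

*Step 1: the covariance.* The Cauchy–Schwarz inequality and (3) give
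$$E\Big(\int\phi(t)K_t(X_1)\,dt\Big)^2\le v\int\phi^2(t)EK_t^2(X_1)\,dt\le2v^2\int\phi^2s^2dt.\tag{8}$$
Since each sample is iid, it follows for every coupling that
$$\operatorname{Var}\int\phi Z\,dt\le4v\int\phi^2s^2dt,\qquad\tau^2\le2s^2.\tag{9}$$

Writing $\mathcal L$ for law, define the symmetric measure
$$\Pi=\frac1{n+m}\sum_c\sum_{i\in\mathcal I_c,\,j\in\mathcal J_c}\{\mathcal L(X_i,Y_j)+\mathcal L(Y_j,X_i)\}.$$
Its total mass $\ell$ is at most $L$, and both of its marginals have density $\ell f$. Put
$$Q(t,u)=v^{-1}\int K_t(x)K_u(y)\,\Pi(dx,dy)\ge0,\qquad R(t,u)=Q(t,u)-\ell v\bar f(t)\bar f(u).$$
Then
$$\operatorname{Cov}(Z(t),Z(u))=v^{-1}\operatorname{Cov}(K_t(X_1),K_u(X_1))-R(t,u).\tag{10}$$
In particular $\tau^2(t)=\tilde s^2(t)-Q(t,t)$, where $\tilde s^2=s^2+\ell v\bar f^2=s^2(1+O(Lv))$.

Since $0\le\tau\le\tilde s$, we have $\tilde s^p-\tau^p\asymp\tilde s^{p-2}Q(t,t)$. Therefore, with $D_n=\int s^{p-2}(t)Q(t,t)\,d\mu$,
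$$C^{-1}D_n-CLv\le\sqrt v\,B_n\le CD_n.\tag{11}$$
This proves $\liminf B_n\ge0$.

*Step 2: fluctuations.* Let $O_c$ be the number of $(i,j)\in\mathcal I_c\times\mathcal J_c$ with $|X_i-Y_j|\le h$.

**Lemma 2** *Assume $(\mathcal D_L)$, $Lv\le1$ and $\beta:=L\lambda^{-1/2}\to0$. Then (A1)–(A3) hold for the centred contributions of the clusters to $Z$. For fixed $\varepsilon$,*
$$\operatorname{Var}T\le Cv+\mathcal E_n,\qquad\operatorname{Var}\int\psi_\varepsilon(Z)\,d\mu\le Cv\int E\Lambda_\varepsilon^2(Z)\,d\mu+\mathcal E_n,$$
*where $\mathcal E_n$ satisfies both*
$$\mathcal E_n\le o(v)+CLvD_n\qquad\text{and}\qquad\mathcal E_n\le Cv^2\lambda^{-1}\sum_cEO_c^2.\tag{12}$$

*Proof.* Put $x_c(t)=a\sum_{i\in\mathcal I_c}K_t(X_i)$ and $y_c(t)=b\sum_{j\in\mathcal J_c}K_t(Y_j)$. Both lie in $[0,C\beta]$, and each separately is a sum of iid terms. Let $\xi_c=x_c-y_c-E(x_c-y_c)$ and $l_c=|\mathcal I_c|+|\mathcal J_c|$. Rosenthal's inequality, applied to $x_c$ and $y_c$ separately, gives
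$$E|\xi_c(t)|^q\le C_q\lambda^{-q/2}l_cv,\qquad\theta_c\le C(l_c/n)^{1/2}.$$
These bounds and (9) give (A1)–(A3).

Let $\psi$ be $|x|^p$ or $\psi_\varepsilon$. The function $z_c=Z-x_c+y_c$ depends only on the other clusters. It is within $C\beta$ of $Z$, so it has bounded moments. Define $\Delta$ by
$$\psi(z+x-y)=\psi(z+x)+\psi(z-y)-\psi(z)+\Delta(z,x,y).$$
By the Efron–Stein inequality, $\operatorname{Var}\int\psi(Z)\,d\mu$ is at most the sum over $c$ of its expected conditional variances given the other clusters. We bound the three random terms of the decomposition in turn.

Let $\Lambda^{(c)}(t)$ be the supremum of $|\psi'|$ within distance $C\beta$ of $z_c(t)$. Apply the Efron–Stein inequality again, now to the iid variables $X_i$, $i\in\mathcal I_c$. By (8), the conditional variance of $\int\psi(z_c+x_c)\,d\mu$ is at most
$$|\mathcal I_c|\,a^2\cdot Cv^2\int(\Lambda^{(c)})^2d\mu .$$
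The term with $y_c$ is similar. For $\psi=\psi_\varepsilon$ we have $\Lambda^{(c)}\le p\Lambda_\varepsilon(Z)$, and in both cases $\Lambda^{(c)}\le C(1+|z_c|)^{p-1}$. Summing over $c$ gives the first terms of the two variance bounds.

What remains is $\mathcal E_n=3\sum_cE\big(\int\Delta(z_c,x_c,y_c)\,d\mu\big)^2$. We use
$$|\Delta(z_c,x_c,y_c)|\le C(1+|z_c|)^{p-1}\min(x_c,y_c),\qquad\sum_cE\{x_c(t)y_c(t)\}=\tfrac12Q(t,t)\le C.\tag{13}$$
Since $\int\min(x_c,y_c)\,dt\le avO_c$, conditioning on cluster $c$ and applying Minkowski's inequality gives the second bound in (12).

For the first bound, suppose that $p<2$. We have $\mu\{x_c>0\}\le CLv$ and $\min(x_c,y_c)^2\le x_cy_c$. The Cauchy–Schwarz inequality and (13) then give
$$\mathcal E_n\le CLv\int Q(t,t)\,d\mu\le CLvD_n .$$
If $p\ge2$, then $|\Delta|\le C_\varepsilon(1+|z_c|)^{p-2}x_cy_c$, and $\int x_cy_c\,d\mu\le C\beta^2v$ surely. The Cauchy–Schwarz inequality for the measure $x_cy_c\,d\mu$, together with (13), gives $\mathcal E_n\le C_\varepsilon\beta^2v=o(v)$. □

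Lemma 2 applies here because $\beta=L\sqrt v/\sqrt{\lambda v}\to0$. By Lemma 1(a), $EW_n=-B_n+o(1)$.

If $B_n\to\infty$, then $D_n\asymp\sqrt vB_n$ by (11). So $\operatorname{Var}W_n\le C+CL\sqrt vB_n=o(B_n^2)$, and Chebyshev's inequality proves (i).

If $B_n$ is bounded, then $D_n=O(\sqrt v)$. Hence $\mathcal E_n=o(v)$, which gives (A5). Also $\int(\tilde s^p-\tau^p)\,d\mu\to0$, which gives (A4). The convergence in (ii) now follows from Lemma 1(c).

*Step 3: the bound on $A_n$.* Divide (10) by $s(t)s(u)$ and write the result as $\kappa=\kappa_0-\kappa_1$. By (9), the covariance of $Z(t)/s(t)$ with $\int\phi Z/s\,du$ has square at most $8v\int\phi^2$. Hence $\int\kappa^2(t,u)\,du\le8v$. The same bound holds for $\kappa_0$, which is the case of independent samples. Thus
$$\sup_t\int(\kappa^2+\kappa_0^2+\kappa_1^2)(t,u)\,du\le Cv.\tag{14}$$

For a function $\chi(t,u)$ put
$$\|\chi\|^2=v^{-1}\iint\chi^2\,\omega(t)\omega(u)\,dt\,du,\qquad\mathcal V(\chi)=v^{-1}\iint\Gamma(\chi)\,\omega(t)\omega(u)\,dt\,du .$$
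Write $\chi\approx\chi'$ if $\|\chi-\chi'\|\to0$. For sequences of bounded norm, this implies $\mathcal V(\chi)-\mathcal V(\chi')\to0$ by (5).

By (A4) and (4), there are sets $S_n$ with $\mu(S_n^c)\to0$ on which $\tau/s_0\to1$ and $s/s_0\to1$ uniformly. By Lemma 1(b), restricting $\int|G|^pd\mu$ to $S_n$ changes $A_n$ by $o(1)$. By (14), $\kappa1_{S_n\times S_n}\approx\kappa$. Therefore $\sigma^2A_n=\mathcal V(\kappa)+o(1)$.

Now put
$$\bar\kappa_0(t,u)=r((u-t)/h),\qquad\bar\kappa_1(t,u)=Q(t,u)/\{s(t)s(u)\}.$$
Both are nonnegative. By (4), and because $|\kappa_0|\le Cv$ for $|t-u|>h$, we have $\kappa_0\approx\bar\kappa_0$. By (3), $|\kappa_1-\bar\kappa_1|\le CLv$, so $\|\kappa_1-\bar\kappa_1\|^2\le CL^2v\to0$. Consequently
$$\sigma^2A_n=\mathcal V(\bar\kappa_0-\bar\kappa_1)+o(1)\le\mathcal V(\bar\kappa_0)+\mathcal V(\kappa_1)+o(1).\tag{15}$$
The inequality uses $|x-y|\le\max(x,y)$ for $x,y\ge0$. Moreover, uniformly in $0\le\rho\le1$,
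$$\mathcal V(\rho\bar\kappa_0)\to\int\omega^2\int\Gamma(\rho r).\tag{16}$$

It remains to show that $\mathcal V(\kappa_1)\le\mathcal V(\rho_n\kappa_0)$. We use the tensor argument behind the inequality of Gebelein (1941). On the centred functions in $L_2(f)$, define $\Xi$ by
$$\langle\phi,\Xi\phi'\rangle=\int\phi(x)\phi'(y)\,\Pi(dx,dy).$$
This operator is self-adjoint, so its norm is $\rho_n$. Let $e_t=\{K_t-EK_t(X_1)\}/\{\sqrt v\,s(t)\}$. Then $\kappa_0=\langle e_t,e_u\rangle$ and $\kappa_1=\langle e_t,\Xi e_u\rangle$, so $|\kappa_1|\le1$. With $\Theta_j=\int e_t^{\otimes2j}\omega(t)\,dt$,
$$\iint\kappa_1^{2j}\,\omega(t)\omega(u)\,dt\,du=\langle\Theta_j,\Xi^{\otimes2j}\Theta_j\rangle\le\rho_n^{2j}\langle\Theta_j,\Theta_j\rangle=\iint(\rho_n\kappa_0)^{2j}\,\omega(t)\omega(u)\,dt\,du .$$
Multiply by $\gamma_j/v$ and sum over $j$. With (15) and (16), this gives $A_n\le\bar A(\rho_n)+o(1)$. □

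### PROOF OF THEOREM 3

By Theorem 1, the critical value is $\eta_n+\sigma\sqrt v\{z_\alpha+o_p(1)\}$. Suppose that $L\sqrt v\to0$. By Theorem 2, every subsequence has a further subsequence along which
$$\alpha_n\to0\qquad\text{or}\qquad\alpha_n\to1-\Phi\{(z_\alpha+B)/\sqrt A\},\tag{17}$$
according as $B_n\to\infty$ or $(B_n,A_n)\to(B,A)$. Here $B\ge0$ and $A\le\limsup\bar A(\rho_n)$, and the second limit is zero if $A=0$. Applying this to nearly worst couplings proves the upper bounds in (i) and (ii). Sharpness in (i) is the case $k=n\wedge m$ of (ii).

*Lower bound in (ii).* We use a variant of the shuffles of Mikusiński, Sherwood and Taylor (1992). Fix $\varepsilon>0$. Let $\varphi$ shift the first coordinate $x_1$ by $+\varepsilon$ when $\lfloor x_1/\varepsilon\rfloor$ is even and by $-\varepsilon$ when it is odd. This is an involution that preserves Lebesgue measure.

Put $f_\varepsilon=\min(f,f\circ\varphi)$. Let $\pi$ place mass $f_\varepsilon(x)\,dx$ at $(x,\varphi(x))$. With the remaining probability, draw $X$ and $Y$ independently from the normalized version of $f-f_\varepsilon$. Then $\pi$ is symmetric and has the required marginals.

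If $2h<\varepsilon$ and $|t-u|\le h$, only the independent part contributes to $Q(t,u)$. So $\bar\kappa_1=O(v)$ there, and $B_n\to0$ by (11). This region contributes $\sigma^2+o(1)$ to $\mathcal V(\bar\kappa_0-\bar\kappa_1)$.

In the disjoint region $u=\varphi(t)+hx$, $|x|\le1$, we have $\bar\kappa_0=0$. For almost every $t$ with $f(t)f(\varphi(t))>0$,
$$\liminf_n\bar\kappa_1(t,\varphi(t)+hx)\ge\rho\,r(x)\,q_\varepsilon(t),\qquad q_\varepsilon=f_\varepsilon/(f\cdot f\circ\varphi)^{1/2}.$$
By (15) and Fatou's lemma,
$$\liminf_n\sigma^2A_n\ge\sigma^2+\iint\omega(t)\omega(\varphi(t))\,\Gamma(\rho r(x)q_\varepsilon(t))\,dx\,dt .$$
As $\varepsilon\to0$, the right side tends to $\sigma^2\bar A(\rho)$ by dominated convergence. Now (17) proves (ii).

*Proof of (iii).* The class $(\mathcal D_L)$ increases with $L$. So we may decrease $L$ and assume that
$$L\sqrt v\to\infty,\qquad L\le v^{-3/5},\qquad L\lambda^{-1/2}\to0 .$$
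By $(\mathcal F)$, there is a cube $S$ on which $f$ and $w$ are bounded away from zero. Write $f$ as a mixture of the uniform law on $S$, with weight $\vartheta\in(0,1)$, and another bounded density. Call an observation *marked* if it comes from the uniform component. Divide $S$ into $J\asymp1/v$ congruent cubic cells with side between $h$ and $2h$.

To build a cluster, draw two independent samples of size $L$. Map the cells occupied by marked $Y$'s, by a uniformly random injection, into the cells that contain no marked $X$. Translate the marked $Y$'s along with their cells.

The law of the set of forbidden cells is invariant under permutations of the cells. So, given the original $Y$'s, the injection is uniform among all injections, and the new $Y$'s are still iid with density $f$. Use $\lfloor(n\wedge m)/L\rfloor$ independent clusters of this kind, and take the remaining observations independent.

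If $X_i$ and $Y_j$ in one cluster are both marked, they lie in a uniformly distributed pair of distinct cells, at independent uniform positions. Given any other values of their marks, they are independent. Let $k_1,\dots,k_J$ be the averages of $K_t$ over the cells. Then
$$\operatorname{Cov}(K_t(X_i),K_t(Y_j))=-\frac{\vartheta^2}{J-1}\Big\{\frac1J\sum_lk_l^2-\Big(\frac1J\sum_lk_l\Big)^2\Big\}\le0 .$$
If the support of $K_t$ lies in $S$, then $\sum k_l\asymp1$ and boundedly many $k_l$ are nonzero. The covariance is then at most $-v^2/C$. There are $\asymp nL$ such pairs $(i,j)$. By (10), $\tau^2\ge s^2$ everywhere, and $\tau^2\ge s^2+Lv/C$ at these $t$. Lemma 1(a) now gives
$$EW_n\ge L\sqrt v/C-o(1)\to\infty .$$

Given the $X$'s of a cluster, at least $J/2$ cells are allowed. Hence any one or two of its $Y$'s have a conditional density bounded by a constant. Expanding the square gives
$$EO_c^2\le C(L^2v+L^3v^2+L^4v^2)\le CL^4v^2 .$$
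The second bound in (12) yields $\mathcal E_n\le CL^3v^3=o(v)$. So $\operatorname{Var}W_n=O(1)$ and $W_n\xrightarrow{p}\infty$. By Theorem 1, $\alpha_n\to1$. □

### PROOF OF THEOREM 4

Here $\Pi=k(\pi+\pi')/(n+m)$, where $\pi'$ is the law of $(Y,X)$. By (11), condition (1) is equivalent to $B_n\to0$.

We claim that, along any subsequence on which $B_n$ is bounded, $\liminf A_n\ge1$, and $A_n\to1$ if and only if (2) holds. The theorem follows from this claim, Theorems 1 and 2, and (17).

First, $P(X=Y)=0$ if such a subsequence exists. Indeed, let $f_0$ be the sub-density of $X$ on $\{X=Y\}$. Lebesgue's differentiation theorem and Fatou's lemma give
$$\liminf D_n\ge\rho H(0)\int s_0^{p-2}f_0\,d\mu .$$
Since $D_n\to0$ along the subsequence, $f_0=0$ almost everywhere.

Next, let $\chi$ be symmetric with $\sup_t\int\chi^2(t,u)\,du\le Cv$. We show that
$$\|\chi\|\to0\iff v^{-1}\iint\chi^2(t,u)s^2(t)s^2(u)\,dt\,du\to0.\tag{18}$$
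The measures $\nu_n=v^{-1}\chi^2dt\,du$ have uniformly bounded marginal densities. Hence $\phi\mapsto\int\phi\otimes\phi\,d\nu_n$ is Lipschitz in $L_1(dt)$ on uniformly bounded sets, uniformly in $n$. Now $s^2\to H(0)f$ in $L_1$. Also, $f$ and $\omega$ are positive on the same set up to null sets. So $\min(f,j\omega)\to f$ and $\min(\omega,jf)\to\omega$ in $L_1$ as $j\to\infty$. This proves (18).

We have $v^{-1}\iint(R-Q)^2=O(v)$ and $Q\le C$. Therefore
$$v^{-1}\iint_{|t-u|\le h}R^2\,dt\,du\le C\,\Pi\{|x-y|\le2h\}+O(v)\to0 .$$
By (14) and (18), $\kappa_11\{|t-u|\le h\}\approx0$. Since $\bar\kappa_0$ vanishes for $|t-u|>h$, the equality in (15) becomes
$$\sigma^2A_n=\sigma^2+\mathcal V(\kappa_1)+o(1).$$
By (5), $\mathcal V(\kappa_1)\asymp\|\kappa_1\|^2$. By (18), this tends to zero if and only if $\iint Q^2=o(v)$. Finally,
$$\iint Q^2\,dt\,du=\iint H\Big(\frac{x-x'}h\Big)H\Big(\frac{y-y'}h\Big)\,\Pi(dx,dy)\,\Pi(dx',dy').\tag{19}$$

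For a finite measure $\nu$ on $\mathbb R^{2d}$, let $M_h(\nu)$ be the sum of the squared masses of the grid cubes of side $h$. For every fixed $\varepsilon>0$,
$$(\nu\times\nu)\{|z-z'|\le\varepsilon h\}\asymp M_h(\nu).$$
The upper bound follows from $2xy\le x^2+y^2$ applied to nearby cubes. The lower bound follows by subdividing each cube and using the Cauchy–Schwarz inequality.

The function $H$ is continuous, nonnegative, compactly supported and positive at zero. So (19) is $\asymp M_h(\Pi)\asymp M_h(\pi)$, which is comparable to the left side of (2). This proves the claim. □

### PROOF OF COROLLARY 1

(i) Let $U(z,h)$ be the closed ball of radius $h$ about $z$. For $\varepsilon>0$, the set on which $\limsup_{h\to0}\pi(U(z,h))/h^d>\varepsilon$ has finite $d$-dimensional Hausdorff measure (Mattila (1995), Theorem 6.9). It is therefore $\pi$-null. Since $\pi(U(z,h))\le Cv$, bounded convergence gives (2).

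(ii) Such an image meets $O(1/v)$ grid cubes of side $h$. By the Cauchy–Schwarz inequality, $M_h(\pi)\ge v/C$.

(iii) For a bounded joint density, $EK_t(X)K_t(Y)\le C\min(v^2,vs^2)$. The integrand of (1), divided by $v^{3/2}$, is then at most $Cs^{p-1}\min(\sqrt v/s,\,s/\sqrt v)$. This is bounded and tends to zero $\mu$-almost everywhere. The second statement follows from $\int K_t(X)K_t(Y)\,dt=vH((X-Y)/h)$. □

## Appendix

### PROOF OF LEMMA 1

We use two published results.

**Lemma 3** *[Sakhanenko (1985); see also Bobkov (2018).] For $q>2$, a sum of independent centred random variables $\xi_c$ can be coupled with a centred normal variable of the same variance so that the $q$th absolute moment of their difference is at most $C_q\sum E|\xi_c|^q$.*

**Lemma 4** *[Nourdin, Peccati and Reinert (2009), extending Chatterjee (2009).] Let $F\in\mathbb D^{2,4}$ be a centred functional of an isonormal Gaussian process, with variance one and Malliavin derivatives $DF$ and $D^2F$. The Wasserstein distance from $F$ to $N$ is at most*
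$$\tfrac{\sqrt{10}}2\,(E\|DF\|^4)^{1/4}\,(E\|D^2F\|_{op}^4)^{1/4}.$$

(a) By (A1), $\tau\le C$. By Lemma 3, for each $t$ there is a coupling with
$$\|Z(t)-G(t)\|_q\le C_q\lambda^{1/q-1/2}.\tag{20}$$
By $(\mathcal H)$, this is $o(\sqrt v)$ for large $q$. Both assertions follow from Hölder's inequality.

(b) Represent $G(t)$ as the value of an isonormal process at a vector $k_t$. By (A2), the operator $\mathcal S\phi=\int\phi(t)k_t\,dt$ has squared norm at most $Cv$. For locally Lipschitz $\psi$ with $\psi'$ of polynomial growth, the derivative of $\int_S\psi(G)\,d\mu$ is $\mathcal S(1_S\psi'(G)w)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\int_S\psi(G)\,d\mu\le Cv\int_SE\psi'(G(t))^2\,d\mu.\tag{21}$$
Taking $\psi=|x|^p$ proves (b).

(c) Fix $\varepsilon$, write $g=g_\varepsilon$, and put $F(z)=v^{-1/2}\int g(z(t))\,d\mu$. We compare $F(Z)$ with $F(G)$ by Lindeberg's method, as in Chatterjee (2006).

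Let $\Psi(x)$ be $x$ or $e^{iyx}$. Replace the $\xi_c$, one at a time, by independent Gaussian processes with the same covariances. In the Taylor expansion of $\theta\mapsto\Psi(F(z+\theta\xi))$, the terms of order at most two have matching expectations. For $0\le\theta\le1$, the third derivative is bounded by
$$C_\varepsilon\big(|\zeta_1|^3+|\zeta_1|\zeta_2+\zeta_2^2+\zeta_2^3+\zeta_3\big),$$
where
$$\zeta_1=v^{-1/2}\int g'(z)\xi\,d\mu,\qquad\zeta_j=v^{-1/2}\int|\xi|^j\,d\mu\quad(j=2,3).$$
Take expectations and sum over $c$. By (A1), (A3) and Jensen's inequality, uniformly in the functions $z$,
$$\sum E|\zeta_1|^3\to0,\qquad\sum E\zeta_1^2=O(1),\qquad\sum E(\zeta_2^2+\zeta_2^3)=O\Big(\frac1{\lambda v}\Big),\qquad\sum E\zeta_3=O\Big(\frac1{\sqrt{\lambda v}}\Big).$$
The cross term tends to zero by the Cauchy–Schwarz inequality. The Gaussian summands obey the same bounds, since their moments are controlled by their variances. Thus the means of $F(Z)$ and $F(G)$ differ by $o(1)$, and so do their characteristic functions.

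Next, $DF(G)=v^{-1/2}\mathcal S(g'(G)w)$ has norm at most $C_\varepsilon$. The operator $D^2F(G)$ is $v^{-1/2}\mathcal S\,[g''(G)w]\,\mathcal S^*$, where the bracket denotes multiplication, so its norm is at most $C_\varepsilon\sqrt v$. By Lemma 4, along any subsequence on which $\operatorname{Var}F(G)$ converges, $F(G)-EF(G)$ converges to the centred normal law with that variance. This is trivial if the limit is zero. The same convergence then holds for $F(Z)-EF(Z)$.

Finally, by (20), (A4), the bounded moments, and the positivity of $s_0$ $\mu$-almost everywhere,
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\int\Big\{\|\Lambda_\varepsilon(Z(t))\|_4^2+\|\Lambda_\varepsilon(G(t))\|_4^2\Big\}d\mu=0 .$$
By (A5) and (21), the variances of $v^{-1/2}\int\psi_\varepsilon(Z)\,d\mu$ and $v^{-1/2}\int\psi_\varepsilon(G)\,d\mu$ vanish in the same iterated limit. Let $\varepsilon\to0$ and use (a) to obtain (c). □

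### PROOF OF REMARK A

Rosenthal's inequality, applied to each sample, gives $E|Z(t)|^{2p}\le Cs^2(t)$. Applied conditionally, it gives $E^*|Z^*(t)|^{2p}\le C\hat\Sigma_1(t,t)$ on $\Omega$, and hence $E\,1_\Omega|Z^*(t)|^{2p}\le Cs^2(t)$. For any coupling, $f_{m+n}(t)$ has standard deviation at most $C\lambda^{-1/2}s(t)$. By the Cauchy–Schwarz inequality,
$$E\,1_\Omega\int(|Z|^p+|Z^*|^p)\,|f_{m+n}-f|\,dt\le C\lambda^{-1/2}\int s^2dt+C\int|Ef_{m+n}-f|\,dt=o(\sqrt v).$$
So $T$ and $T^*$ change by $o_p(\sqrt v)$, which does not affect any of the limits above. □
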